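\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\bB{\mathbb{B}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\NN{\mathcal{NN}}
\def\eps{\varepsilon}

\begin{document}
\title{Sharp minimax rates for learning spectral Barron functions\\ in $L^p$ by ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
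\maketitle

\begin{abstract}
Ma and Yang determined, up to logarithmic factors, the minimax $L^2$ risk of regression over $d$-dimensional spectral Barron functions of smoothness $s>0$. We remove the logarithmic factors from both of their bounds and show that the same rate holds in much stronger norms. For uniform design on the cube, the minimax $L^p$ error has exact order $n^{-\frac{d+2s}{4d+4s}}$ if and only if $p<4+4s/d$. For $p\ge4+4s/d$ the order is $(\log n/n)^{\frac{s+d/p}{2s+d}}$. This is exact on interior cubes, and holds within a factor $(\log n)^{1/p}$ up to the boundary. One ReLU network estimator of bounded depth attains all these bounds, assuming only that the noise has finite variance. For arbitrary design the first rate persists for $p<\frac{4d+4s}{d+2s}$, and this threshold cannot be increased. We also show that ordinary least squares over sparse ReLU networks attains the exact $L^2$ rate under sub-Gaussian noise. This follows from the sharp uniform approximation rate $(S\log S)^{-\frac12-\frac sd}$ for networks of bounded depth with $S$ nonzero parameters in $[-1,1]$.
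\end{abstract}

\section{Introduction}

Since the work of Barron \cite{barron93,barron94}, functions with an integrable weighted Fourier transform have served as a model of high-dimensional targets that neural networks can learn. For $s>0$ and $\Omega=[0,1]^d$, the spectral Barron norm is
\[
\|f\|_{\cB^s(\Omega)}=\inf_{g|_\Omega=f}\int_{\bR^d}(1+|\xi|)^s|\cF g(\xi)|\,d\xi,\qquad \cF g(\xi)=\int_{\bR^d}g(x)e^{-2\pi i x\cdot\xi}\,dx.
\]
We write $\bB$ for the set of real-valued functions of norm at most one. They are bounded by one in absolute value.

The approximation exponent of $\bB$ is $1/2+s/d$. It appears for sparse trigonometric sums \cite{devore}, for shallow cosine networks \cite{siegel,msx}, and in estimates of the metric entropy \cite{msx,pv21}. Ma and Yang \cite{mayang} obtained this exponent for deep ReLU networks and applied it to regression from $n$ samples. For Gaussian noise, their minimax lower bound and their upper bound for least squares on the squared $L^2$ error are, respectively,
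\begin{equation}\label{old}
n^{-\frac{d+2s}{2d+2s}}(\log n)^{-\frac{(d+2s)^2}{d(2d+2s)}}\qquad\text{and}\qquad n^{-\frac{d+2s}{2d+2s}}(\log n)^{\frac{9d+14s}{2d+2s}}.
\end{equation}
This leaves open whether networks attain the exact minimax order, as Ou and B\"olcskei \cite{ou} proved they do for Lipschitz functions. It also leaves open how strong a norm one can use. An $L^2$ bound allows large errors on small sets, and in $L^\infty$ the curse of dimensionality returns. For noiseless samples, Voigtlaender \cite{voigt} found the $L^p$ rate $n^{-1/\max\{p,2\}-s/d}$ up to logarithms, which deteriorates as soon as $p>2$. We know of no corresponding result for noisy samples.

We show that with noise nothing is lost until $p=4+4s/d$. Put
\[
\alpha=\frac sd,\qquad p_0=\frac{4d+4s}{d+2s}\in(2,4),\qquad p_*=4+\frac{4s}{d},\qquad \eps_n=n^{-1/p_0}=n^{-\frac{d+2s}{4d+4s}},
\]
and
\begin{equation}\label{rate}
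r_n(p)=\begin{cases}\eps_n,&1\le p<p_*,\\[2pt] \left(\dfrac{\log n}{n}\right)^{\frac{s+d/p}{2s+d}},&p_*\le p\le\infty.\end{cases}
\end{equation}
The paper makes three contributions.

\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item For uniform design, the minimax $L^p$ error is of order $r_n(p)$, and one network estimator attains it for all $p$ (Theorems \ref{thm:Lp} and \ref{thm:lower}). The bounds match up to constants with one exception: if $p_*\le p<\infty$ and the error is measured up to the boundary of $\Omega$, they differ by a factor $(\log n)^{1/p}$.

\item Least squares over sparse ReLU networks has squared $L^2$ error $\cO(\eps_n^2)$ for every design (Theorem \ref{thm:ls}). Thus both logarithmic factors in \eqref{old} disappear. The proof rests on an approximation bound of exact order (Theorem \ref{thm:app}).

\item For an arbitrary unknown design and noise of finite variance, the rate $\eps_n$ is attained in $L^p$ for every $p<p_0$ (Theorem \ref{thm:design}). It cannot be attained uniformly over designs when $p>p_0$.
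\end{enumerate}

Two cases of \eqref{rate} are accessible by classical means if the estimator need not be a network. The rate for $p=\infty$ is the H\"older rate of Stone \cite{stone}. For $p=2$ and Gaussian noise, the order can be deduced from entropy estimates for diagonal operators \cite{carl} and the theorem of Yang and Barron \cite{yangbarron}. The main work lies in the range $2<p<\infty$, where interpolating between these two cases gives a strictly worse power of $n$.

Section \ref{sec:main} states the results, Section \ref{sec:app} constructs the networks, and Section \ref{sec:gen} contains the statistical proofs. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\cO$ hide constants that may depend on $d$, $s$, the noise level, fixed exponents such as $p$, and the cube on which the error is measured. We write $|\cdot|_p$ for the $\ell^p$ norm of a vector, $\|\cdot\|_\infty$ for the supremum norm on $\Omega$, and $\cN(\delta,\cG)$ for the $\delta$-covering number of a class $\cG$ in that norm.

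\section{Main results}\label{sec:main}

We observe $n\ge3$ independent and identically distributed pairs
\[
Y_i=f_0(X_i)+\eta_i,\qquad X_i\sim\mu,\qquad f_0\in\bB,
\]
where $\mu$ is a probability measure on $\Omega$. The standing assumption on the noise is
\begin{equation}\label{noise}
\bE[\eta_i\mid X_i]=0,\qquad \bE[\eta_i^2\mid X_i]\le\sigma^2.
\end{equation}
It covers every noise distribution allowed in \cite{mayang}. As in that paper, $\NN(W,L,S,B)$ denotes the functions computed by networks with activation $t_+=\max\{t,0\}$, width at most $W$, $L$ hidden layers, and at most $S$ nonzero weights and biases, all lying in $[-B,B]$.

We begin with approximation.

\begin{theorem}\label{thm:app}
There is a depth $L_0=L_0(d,s)$ such that, for all $S\ge2$,
\[
\sup_{f\in\bB}\ \inf_{g\in\NN(S,L_0,S,1)}\|f-g\|_\infty\lesssim (S\log S)^{-\frac12-\frac sd}.
\]
\end{theorem}

Theorem 2.1 of \cite{mayang} gives $S^{-\frac12-\frac sd}(\log S)^{\frac32+\frac{2s}d}$ at depth $\cO(\log^2S)$. Their Theorem 2.2 bounds the worst-case error of $\NN(W,L,S,B)$ from below by a multiple of $(SL\log(SB))^{-\frac12-\frac sd}$, so Theorem \ref{thm:app} is sharp up to a constant.

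All our estimators use the class
\[
\cH_n=\NN(S_n,L_0,S_n,1),\qquad S_n=1+\big\lceil n^{\frac d{2d+2s}}/\log n\big\rceil .
\]
By Theorem \ref{thm:app}, each element of $\bB$ is within $\cO(\eps_n)$ of $\cH_n$ in the supremum norm. Let $\cT g=\max\{-1,\min\{1,g\}\}$ denote truncation.

\begin{theorem}\label{thm:ls}
Let $\mu$ be arbitrary, and suppose that $\bE[e^{t\eta_i}\mid X_i]\le e^{\sigma^2t^2/2}$ for all $t\in\bR$. Let $\widehat f$ minimize $\sum_i(f(X_i)-Y_i)^2$ over $\cH_n$. For every $\rho\ge1$, with probability at least $1-3e^{-\rho}$,
\[
\|\cT\widehat f-f_0\|_{L^2(\mu)}^2\lesssim n^{-\frac{d+2s}{2d+2s}}+\frac\rho n .
\]
\end{theorem}

For stronger norms and heavier tails we select a network by testing. The resulting estimators depend on $d$, $s$ and $\sigma$. We make no claim about their computational cost.

\begin{theorem}\label{thm:design}
Assume \eqref{noise}. For every $\rho\ge1$ there is an estimator $\widehat f\in\cH_n$, not depending on $\mu$, such that with probability at least $1-e^{-\rho}$,
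\begin{equation}\label{weak}
\mu\big(|\widehat f-f_0|>t\big)\lesssim\frac{t^{-p_0}+\rho\,t^{-2}}{n}\qquad\text{for all }t>0.
\end{equation}
For $\rho=\log n$ it satisfies $\bE\|\widehat f-f_0\|^2_{L^p(\mu)}\lesssim\eps_n^2$ for every $1\le p<p_0$.
\end{theorem}

Our principal result says that uniform design moves the threshold from $p_0$ to $p_*$, and gives the rate beyond it. A cube always means a closed axis-parallel cube of positive volume.

\begin{theorem}\label{thm:Lp}
Assume \eqref{noise} and let $\mu$ be uniform on $\Omega$. There is an estimator $\widehat f\in\cH_n$ with the following property. For every cube $D\subseteq\Omega$ and every $1\le p\le\infty$,
\[
\sup_{f_0\in\bB}\bE\|\widehat f-f_0\|_{L^p(D)}^2\lesssim r_n(p)^2,
\]
provided that $p<p_*$, or $p=\infty$, or $D\subset(0,1)^d$. In the remaining case the bound holds with $r_n(p)(\log n)^{1/p}$ in place of $r_n(p)$.
\end{theorem}

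In particular, for finite $p$ the $L^p(\Omega)$ error is $\cO(n^{-1/\max\{p,4\}})$ in every dimension. The exponents in \eqref{rate} are the classical dense and sparse exponents \cite{djkp,nemirovski} of the Besov space $B^{s+d/2}_{2,1}$, which embeds into $\cB^s$ \cite{liao}. The Barron ball is much larger: it contains oscillations of frequency $k$ and amplitude of order $|k|^{-s}$, so it is unbounded in every Besov space of smoothness greater than $s$. Theorem \ref{thm:Lp} shows that its minimax exponents are nevertheless those of the smaller space, in every $L^p$.

Finally we state the lower bounds. The infima are over all measurable estimators.

\begin{theorem}\label{thm:lower}
Let the noise be Gaussian with variance $\sigma^2>0$ and independent of the design.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\mu$ is uniform, then for every cube $D\subseteq\Omega$ and $1\le p\le\infty$,
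\[
\inf_{\widehat f}\sup_{f_0\in\bB}\bE\|\widehat f-f_0\|_{L^p(D)}^2\gtrsim r_n(p)^2.
\]
\item For every $n$ there is a design $\mu$ with $\inf_{\widehat f}\sup_{f_0\in\bB}\bE\|\widehat f-f_0\|_{L^p(\mu)}^2\gtrsim n^{-2/p}$.
\end{enumerate}
\end{theorem}

We do not know whether the boundary factor $(\log n)^{1/p}$ in Theorem \ref{thm:Lp} can be removed.

\section{Approximation error}\label{sec:app}

We first approximate $f\in\bB$ to accuracy $N^{-1/2-\alpha}$ by a trigonometric polynomial described by $\cO(N)$ bits. We then evaluate this polynomial with $\cO(N/\log N)$ parameters.

\subsection{Quantized trigonometric polynomials}

Let $e_k(x)=e^{i\pi k\cdot x}$ for $k\in\bZ^d$. Every $f\in\bB$ has an expansion
\begin{equation}\label{series}
f=\sum_{k}c_ke_k\ \text{ on }\Omega,\qquad \sum_k(1+|k|)^s|c_k|\lesssim1 .
\end{equation}
This is standard \cite{siegel,voigt}. Take an extension $g$ of norm at most $2$, multiply it by a smooth $\chi$ that equals one on $\Omega$ and is supported in $(-\frac12,\frac32)^d$, and periodize. Then $c_k=2^{-d}(\cF\chi*\cF g)(k/2)$. The bound follows from $1+|k|\le2(1+|\xi|)(1+|k/2-\xi|)$ and the rapid decay of $\cF\chi$.

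We use the discrepancy theorem of Spencer and Gluskin \cite{spencer,gluskin}: if $t\le U$ and $v_1,\dots,v_t\in[-1,1]^U$, there are signs with $|\sum_i\pm v_i|_\infty\lesssim\sqrt{t\log(eU/t)}$. The next lemma combines it with the binary rounding of \cite{lsv}. DeVore and Temlyakov \cite{devore} used related bounds for sparse trigonometric approximation in the uniform norm.

\begin{lemma}\label{lem:round}
Let $T\le U$, let $v_1,\dots,v_T\in[-1,1]^U$, and let $c\in\bR^T$ satisfy $|c|_1\le m$, where $m\ge1$. With $\bar m=\min\{m,U\}$, there is $z\in\bZ^T$ such that
\[
|z|_1\le m,\qquad \Big|\sum_i(c_i-z_i)v_i\Big|_\infty\lesssim\sqrt{\bar m\log(eU/\bar m)}\le\sqrt U .
\]
\end{lemma}

\begin{proof}
By changing signs we may assume $c\ge0$. Round the entries down to multiples of $2^{-l_0}$, where $T2^{-l_0}\le1$. This costs at most $1$. Now let $l=l_0,\dots,1$ in turn. At step $l$ the entries are nonnegative multiples of $2^{-l}$ with sum at most $m$, so at most $\min\{2^lm,U\}$ of them are odd multiples. Apply the discrepancy theorem to the corresponding vectors. Reverse all signs if necessary so that their sum is nonpositive, and add $\pm2^{-l}$ to these entries. The entries become nonnegative multiples of $2^{1-l}$, and their sum does not increase. The error of this step is $\cO(2^{-l/2}\sqrt{\bar m\log(eU/\bar m)})$, which is summable in $l$.
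\end{proof}

For an integer $m$, at most $\binom{2T+m}{m}$ vectors $z\in\bZ^T$ have $|z|_1\le m$. Hence, for real $m\ge1$,
\begin{equation}\label{count}
\log\#\{z\in\bZ^T:|z|_1\le m\}\lesssim\min\{m\log(e+T/m),\ T\log(e+m/T)\}.
\end{equation}
Let $\Lambda_0=\{0\}$ and $\Lambda_j=\{k\in\bZ^d:2^{j-1}\le|k|_\infty<2^j\}$ for $j\ge1$. Given $J\ge1$, put $N=2^{Jd}$ and $m_j=N2^{(J-j)s}$, and define
\[
\cP_J=\Big\{\re\sum_kz_ke_k:\ z_k\in\bZ+i\bZ,\ \sum_{k\in\Lambda_j}(|\re z_k|+|\im z_k|)\le m_j\text{ for all }j\Big\}.
\]
Blocks with $m_j<1$ vanish. So all frequencies and coefficients that occur are bounded by a fixed power of $N$.

\begin{lemma}\label{lem:quant}
There is $C_0=C_0(d,s)$ such that every $f\in\bB$ satisfies $\|f-C_0N^{-1-\alpha}P\|_\infty\lesssim N^{-1/2-\alpha}$ for some $P\in\cP_J$. Moreover $\log|\cP_J|\lesssim N$, and therefore
\begin{equation}\label{entropy}
\log\cN(\delta,\bB)\lesssim\delta^{-\frac{2d}{d+2s}}=\delta^{2-p_0},\qquad 0<\delta\le1.
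\end{equation}
\end{lemma}

\begin{proof}
By \eqref{series}, the block $f_j=\re\sum_{k\in\Lambda_j}c_ke_k$ is a real combination of $2|\Lambda_j|$ sines and cosines. Its coefficients have $\ell^1$ norm at most $C_02^{-js}=\gamma m_j$, where $\gamma=C_0N^{-1-\alpha}$. By Bernstein's inequality, the supremum of any such combination is at most twice its maximum on a uniform grid in $[0,2)^d$ with $U\asymp2^{jd}$ points. We may take $U\ge2|\Lambda_j|$.

If $m_j\ge1$, apply Lemma \ref{lem:round} to $f_j/\gamma$ on this grid. If $m_j<1$, discard $f_j$. The total error is at most a constant times
\[
\gamma\Big(\sum_{j\le J}2^{jd/2}+\sum_{j>J}\sqrt{m_j(j-J)}+\sum_{j:\,m_j<1}m_j\Big)\lesssim\gamma\sqrt N .
\]
By \eqref{count}, $\log|\cP_J|\lesssim\sum_{j\le J}2^{jd}(1+J-j)+\sum_{j>J}m_j(j-J)\lesssim N$.
\end{proof}

\subsection{Construction of the networks}

Values can be passed between layers or subnetworks through $t=t_+-(-t)_+$. At bounded depth this changes parameter counts only by constant factors. Complex numbers are stored as pairs of reals. The following lemma is a bounded-depth form of constructions in \cite{yarotsky,pv18}.

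\begin{lemma}\label{lem:gates}
Fix $A\ge1$ and $\beta>0$. For $N\ge2$, each of the following functions is approximated uniformly within $N^{-A}$ by a network of depth $\cO(1)$ with $\cO(N^\beta)$ nonzero parameters of size $N^{\cO(1)}$: the product on $[-N^A,N^A]^2$, and $e_k$ on $\Omega$ for $|k|\le N^A$.
\end{lemma}

\begin{proof}
Let $R=\lceil N^{\beta/2}\rceil$ and $\Phi_R(t)=\dist(Rt,2\bZ)$ on $[0,1]$. The $l$-th iterate of $\Phi_R$ is $\Phi_{R^l}$. Let $w$ be the piecewise linear interpolant of $q(t)=t(1-t)$ at the multiples of $1/R$. Both $\Phi_R$ and $w$ need one hidden layer and $\cO(R)$ parameters. Iterating $q=w+R^{-2}q\circ\Phi_R$ gives
\[
\Big|t^2-t+\sum_{l=0}^{r-1}R^{-2l}w(\Phi_{R^l}(t))\Big|\le R^{-2r}.
\]
For a large fixed $r$, rescaling and the identity $4tu=|t+u|^2-|t-u|^2$ yield the product with $\cO(R)$ parameters.

For $e_k$ we need $\cos\pi t$ at $t=k\cdot x$ and $t=k\cdot x-\frac12$. For large fixed $r$ this equals $\cos\pi u$, where $u=\Phi_{R^r}(|t|/R^r)\in[0,1]$. Let $\pi_l$ be the Taylor polynomial of degree $r-1$ of $\cos\pi u$ at $l/R$. Then $\sum_{l=0}^R(1-|Ru-l|)_+\pi_l(u)$ has error $\cO(R^{-r})$. It is evaluated at bounded depth by $\cO(R)$ products, each as accurate as a prescribed power of $1/N$. This takes $\cO(R^2)$ parameters.
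\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:app}]
Fix $P=\re\sum_kz_ke_k\in\cP_J$ with $J$ large. We approximate $P$ within $1$ by a network of bounded depth with $\cO(N/\log N)$ nonzero parameters. The logarithm is saved by Lupanov's device \cite{lupanov} of tabulating all short partial sums.

\textbf{Step 1.} Factoring. Let $K=2^{\lfloor J/2\rfloor}$ and $Q=\{0,\dots,K-1\}^d$, so that $|Q|\asymp\sqrt N$. Tile $\bZ^d$ by the sets $Kb+Q$, $b\in\bZ^d$. Then
\[
P=\re\sum_be_{Kb}V_b,\qquad V_b=\sum_{k\in Q}z_{Kb+k}e_k .
\]
The number of nonzero $V_b$ is $\cO(N^{3/4}+\sum_{j>5J/4}m_j)=\cO(N^{1-c})$, where $c=\min\{1,\alpha\}/4$.

\textbf{Step 2.} Coding the coefficients. Number the points of $Q$ from $1$ to $|Q|$, and use this numbering in each tile. For $z_k\ne0$, let the gap $g_k\ge1$ be the position of $k$ minus the position of the preceding nonzero coefficient in its tile. If there is none, let $g_k$ be the position of $k$. Assign to $k$ the cost $\log_2(2g_k|z_k|)\ge1$.

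The total cost is $\cO(N)$. Indeed, for $j\ge J$ the gaps of all $k$ with $|k|_\infty<2^j$ sum to at most $2^{(j+1)d}$. So the gaps in the blocks $j\le J$ contribute $\cO(N)$. By Jensen's inequality, the terms $\log_2(2|z_k|)$ in a block $j\le J$ contribute $\cO(2^{jd}(1+J-j))$. A block $j>J$ has at most $m_j$ nonzero coefficients, and Jensen's inequality bounds its cost by $2m_j+m_j\log_2(e2^{(j+1)d}/m_j)\lesssim m_j(j-J)$. These contributions sum to $\cO(N)$.

Put $\lambda=\frac1{20}\log_2N$. Cut the list of nonzero coefficients of each tile greedily into runs. A run is either a single coefficient of cost greater than $\lambda$, or a longest possible string of total cost at most $\lambda$, which we call a short run. Two consecutive runs in a tile cost more than $\lambda$ together. Hence there are $\cO(N/\lambda+N^{1-c})=\cO(N/\log N)$ runs.

Each run contributes to its $V_b$ a polynomial with frequencies in $Q$. This polynomial is determined by the first position of the run and the sequence of pairs $(g_k,z_k)$. Since
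\[
\sum_{g\ge1}\ \sum_{0\ne z\in\bZ+i\bZ}(2g|z|)^{-5}\le\frac12,
\]
the sum of $2^{-5\,\mathrm{cost}}$ over all nonempty sequences is at most $1$. So at most $2^{5\lambda}=N^{1/4}$ sequences have cost at most $\lambda$. The short runs therefore produce at most $N^{3/4}$ different polynomials, each with at most $\lambda$ terms.

\textbf{Step 3.} The network. It has four stages.
\begin{enumerate}[label=(\alph*),nosep]
\item Approximate $e_k$ for $k\in Q$, and $e_{Kb}$ for each nonzero $V_b$.
\item Form all polynomials of short runs, using $\cO(N^{3/4}\log N)$ weights.
\item Form every $V_b$, using $\cO(1)$ weights per run.
\item Approximate the products $e_{Kb}V_b$ and add their real parts.
\end{enumerate}
By Lemma \ref{lem:gates} with $\beta=c/2$, stages (a) and (d) need $\cO(N^{1-c/2})$ parameters. All frequencies and coefficient sums are $N^{\cO(1)}$, so a large fixed $A$ makes the total error at most $1$. After multiplication by $C_0N^{-1-\alpha}$, Lemma \ref{lem:quant} gives error $\cO(N^{-1/2-\alpha})$ on $\bB$ with $\cO(N/\log N)$ parameters.

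\textbf{Step 4.} Normalizing. Let $R=\lceil N^{1/3}\rceil$, and let $B$ be a fixed integer power of $R$ that bounds all parameters. Number the affine maps of the network $1,\dots,L+1$. Divide all weights by $B$, and the biases of the $l$-th map by $B^l$. This divides the output by $B^{L+1}$. We restore it by $\cO(1)$ applications of $t\mapsto\sum_{i=1}^R(t_+-(-t)_+)$, using $\cO(R^2)$ weights $\pm1$. After deleting unused neurons, the width is at most the number of nonzero parameters.

For large $S$ we may thus take $N\asymp S\log S$. For bounded $S$ the zero network suffices.
\end{proof}

\section{Generalization error}\label{sec:gen}

Throughout this section we may assume that $n$ is large, since bounded $n$ only affects the constants.

\subsection{Convergence rates for arbitrary design}

\begin{proof}[Proof of Theorem \ref{thm:ls}]
At fixed depth, \cite[Lemma 5]{sh} gives $\log\cN(\delta,\cH_n)\lesssim S_n\log(S_n/\delta)$ for $\delta\le1$. So $\cH_n$ has a $1/n$-cover $\cG$ with $\log|\cG|\lesssim n\eps_n^2$. Choose $f^*\in\cH_n$ with $\|f^*-f_0\|_\infty\lesssim\eps_n$. Put $t=\log|\cG|+\rho$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Each of the following statements has probability at least $1-e^{-\rho}$:
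\begin{gather*}
\frac1n\sum_i\eta_i(g-f^*)(X_i)\le\sigma\sqrt{2t/n}\,\|g-f^*\|_n\quad\text{for all }g\in\cG,\\
\frac1n\sum_i|\eta_i|\le\sigma\sqrt{2+2\rho/n},\\
\|\cT g-f_0\|_{L^2(\mu)}^2\le2\|\cT g-f_0\|_n^2+8t/n\quad\text{for all }g\in\cG.
\end{gather*}
The first two follow from the sub-Gaussian tail bound and a union bound, over $\cG$ and over the $2^n$ sign vectors respectively. The third follows from the lower-tail Chernoff bound for the variables $(\cT g-f_0)^2(X_i)/4\in[0,1]$.

Assume all three, and let $u=\|\widehat f-f_0\|_n$. The definition of $\widehat f$ gives
\[
u^2\le\|f^*-f_0\|_n^2+\frac2n\sum_i\eta_i(\widehat f-f^*)(X_i).
\]
Replace $\widehat f$ in the sum by a nearest $g\in\cG$. We obtain $u^2\lesssim\eps_n^2+\sqrt{t/n}\,(u+\eps_n)+\rho/n$, and hence $u^2\lesssim\eps_n^2+\rho/n$. Since $\|\cT g-f_0\|_n\le u+1/n$ and $\|\cT g-\cT\widehat f\|_\infty\le1/n$, the third statement finishes the proof.
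\end{proof}

The other two estimators have a common form. Fix a finite ordered $1/n$-cover $\bB_n\subset\bB$ of $\bB$ in the supremum norm. Let $\widetilde f$ be its first element that passes a specified countable family of tests, and let $\widetilde f=0$ if there is none. Then let $\widehat f\in\cH_n$ be a network, chosen in advance for each possible $\widetilde f$, with
\begin{equation}\label{transfer}
\|\widehat f-\widetilde f\|_\infty\lesssim\eps_n .
\end{equation}
We write $\Delta=\widetilde f-f_0$, so that $|\Delta|\le2$. We write $f^\circ$ for an element of $\bB_n$ within $1/n$ of $f_0$.

Selection by tests indexed by pairs from a cover goes back to Le Cam, Birg\'e and Yatracos \cite{birge,yatracos}. Majority votes over blocks are the median-of-means principle \cite{lm}. We apply such tests to level sets at all scales simultaneously.

\begin{proof}[Proof of Theorem \ref{thm:design}]
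For $l\ge0$ let $\delta_l=2^{-l}$, and let $\cG_l$ be a $\delta_l$-cover of $\bB$ as in \eqref{entropy}. Put $k_l=\lceil C_1(\delta_l^{2-p_0}+\rho)\rceil$ with $C_1$ large. For each $l$ with $k_l\le n$, fix $k_l$ disjoint blocks $B\subset\{1,\dots,n\}$ of size $\lfloor n/k_l\rfloor$. For $g,g'\in\cG_l$ define
\[
E=\{|g-g'|>3\delta_l\},\qquad\psi=\sgn(g-g')\,1_E,\qquad n_B=\#\{i\in B:X_i\in E\}.
\]
A function $f$ passes the test $(l,g,g')$ if more than half of the blocks satisfy
\begin{equation}\label{pass}
\Big|\sum_{i\in B}(Y_i-f(X_i))\psi(X_i)\Big|\le(4\sigma+1)\sqrt{n_B}.
\end{equation}

Call a block good for this test if
\[
\Big|\sum_{i\in B}\eta_i\psi(X_i)\Big|\le4\sigma\sqrt{n_B}\qquad\text{and}\qquad|B|\mu(E)\le2n_B+16 .
\]
By Chebyshev's inequality each condition fails with probability at most $1/16$. For the first we condition on the design. For the second we use $4\sqrt x\le x/2+8$ with $x=|B|\mu(E)$. By Hoeffding's inequality, more than half of the blocks are good except with probability $e^{-k_l/4}$. For large $C_1$ we have $\sum_l|\cG_l|^2e^{-k_l/4}\le e^{-\rho}$. Assume from now on that every test has a majority of good blocks.

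Then $f^\circ$ passes all tests, and therefore so does $\widetilde f$. Given $l$ with $k_l\le n$, choose $g,g'\in\cG_l$ within $\delta_l$ of $\widetilde f$ and $f_0$ respectively. Then $\{|\Delta|>5\delta_l\}\subset E$ and $\Delta\psi\ge\delta_l1_E$. Some good block satisfies \eqref{pass} for $\widetilde f$. On this block $\delta_ln_B\le(8\sigma+1)\sqrt{n_B}$, so
\[
\mu(|\Delta|>5\delta_l)\le\mu(E)\le\frac{2n_B+16}{|B|}\lesssim\frac{k_l}{n\delta_l^2}.
\]
The resulting bound is trivial if $k_l>n$. This proves \eqref{weak} for $\widetilde f$. It carries over to $\widehat f$ by \eqref{transfer}, since it is trivial for $t\lesssim\eps_n$.

For $2<p<p_0$, integrating \eqref{weak} over $\eps_n\le t\lesssim1$ gives $\|\widehat f-f_0\|_{L^p(\mu)}^p\lesssim\eps_n^p+\rho/n$. If $\rho=\log n$, this is $\cO(\eps_n^p)$, and the exceptional event adds $\cO(1/n)$ to the risk. Smaller $p$ follow by H\"older's inequality.
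\end{proof}

\subsection{Convergence rates for uniform design}

For uniform design we test the wavelet coefficients of the error at each level. The core of the proof is deterministic: a vector with bounded Wiener norm that correlates weakly with a small family of test vectors is small in $\ell^q$ for every $q>4$. Combining a test norm with an interpolation inequality is the strategy of Nemirovski \cite{nemirovski} for Sobolev balls. The tests and inequalities needed here are different.

Fix $j$. Let $I=\{0,\dots,2^j-1\}^d$, regarded as a subset of the group $G=(\bZ/2^{j+1}\bZ)^d$. Put
\[
M=|I|=2^{jd},\qquad \ell(m)=\log(eM/m).
\]
Vectors in $\bR^I$ are extended by zero to $G$. For a character $\gamma$ of $G$, let $\widehat v(\gamma)=\sum_yv_y\overline{\gamma(y)}$. For $\theta\in\bR^I$, let $\|\theta\|_A$ be the least value of $\sum_\gamma|c_\gamma|$ over all representations $\theta=\sum_\gamma c_\gamma\gamma$ valid on $I$. Then
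\begin{equation}\label{duality}
|\theta|_\infty\le\|\theta\|_A,\qquad|\langle\theta,v\rangle|\le\|\theta\|_A\,|\widehat v|_\infty\quad(v\in\bR^I).
\end{equation}
For integers $1\le m\le M$, let $\cV_m\subset\bR^I$ consist of the following vectors. Ties are broken by a fixed rule, and $\sgn0=1$.
\begin{enumerate}[label=(V\arabic*)]
\item All vectors in $\{-1,0,1\}^I$ with $m$ nonzero entries.
\item For each $1\le K\le M$ and each integer combination $P$ of the functions $\re\gamma$ and $\im\gamma$ whose coefficients have $\ell^1$ norm at most $m$: the vector equal to $\sgn P$ at the $K$ points of $I$ where $|P|$ is largest, and zero elsewhere.
\item For each $\nu\in\bZ^I$ with $|\nu|_1\le m$ and each $\lambda\in\{1,\dots,m\}$: the vector $v(\nu,\lambda)$ of least Euclidean norm among all $v\in\bR^I$ with $|\widehat\nu-\widehat v|_\infty\le\lambda$.
\end{enumerate}
Since $m\ell(m)\ge\log(eM)$, the bound \eqref{count} gives
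\begin{equation}\label{Vcount}
\log|\cV_m|\lesssim m\ell(m).
\end{equation}
The next two lemmas concern a vector $\theta\in\bR^I$ such that, for some $a,\tau>0$,
\begin{equation}\label{hyp}
\|\theta\|_A\le a,\qquad|\langle\theta,v\rangle|\le\tau\sqrt{m\ell(m)}\,|v|_2\quad\text{for all }1\le m\le M,\ v\in\cV_m .
\end{equation}
For a cube $D$, let $I_D$ be the set of $y\in I$ for which $2^{-j}(y+\Omega)$ meets $D$. Let $\theta^*_K$ and $\theta^*_{K,D}$ be the $K$-th largest values of $|\theta_y|$ on $I$ and on $I_D$.

\begin{lemma}\label{lem:rearr}
Under \eqref{hyp}, for $1\le K,m\le M$,
\begin{align}
\theta_K^*&\le\tau\sqrt{\ell(K)},\label{R1}\\
\theta_K^*&\lesssim a\sqrt{\frac{\ell(m)}m}+\tau\sqrt{\frac{m\ell(m)}K}.\label{R2}
\end{align}
If $D\subset(0,1)^d$ and $j$ is large in terms of $D$, then for $1\le m\le K\le|I_D|$,
\begin{equation}\label{R3}
\theta_{K,D}^*\lesssim a\sqrt{\frac{\log(eK/m)}m}+\tau\sqrt{\frac{m\ell(m)}K}.
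\end{equation}
\end{lemma}

The first term of \eqref{R3} does not involve $M$, and this is what yields the exact logarithm in \eqref{rate}. We prove it by applying Maurey's sampling argument \cite{pisier} to the test vector and then thresholding its Fourier transform, in the spirit of Chang's lemma on large spectra \cite{chang}.

\begin{proof}
For \eqref{R1}, use the vector of type (V1) that carries the signs of the $K$ largest entries of $\theta$.

For \eqref{R2}, note that $\theta$ is a real combination of the functions $\re\gamma$ and $\im\gamma$ with coefficients of $\ell^1$ norm at most $2a$. Apply Lemma \ref{lem:round} with $T=U=2|G|$, padding the vectors with zeros. It gives $P$ as in (V2) with
\[
\delta:=\max_{y\in I}|\theta_y-2aP(y)/m|\lesssim a\sqrt{\ell(m)/m}.
\]
The vector $v$ associated with $P$ and $K$ has $\theta_yv_y\ge\theta_K^*-2\delta$ on its support. Hence $K(\theta^*_K-2\delta)\le\tau\sqrt{m\ell(m)K}$.

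For \eqref{R3}, let $E\subset I_D$ carry the $K$ largest values of $|\theta_y|$ on $I_D$. Draw $y_1,\dots,y_m$ independently and uniformly from $E$, and set $\nu=\sum_{i=1}^m\sgn(\theta_{y_i})1_{\{y_i\}}$. Then $\langle\theta,\nu\rangle\ge m\theta^*_{K,D}$ for every outcome, and $|\bE\nu|_2^2=m^2/K$. For each $\gamma$, Hoeffding's inequality for the real and imaginary parts gives
\[
\bP\big(|\widehat\nu(\gamma)-\bE\widehat\nu(\gamma)|>t\big)\le4e^{-t^2/(4m)}.
\]
Let $\lambda^2=4m\log(eK/m)$. Integrating the tail,
\[
\bE\big(|\widehat\nu(\gamma)-\bE\widehat\nu(\gamma)|-\lambda\big)_+^2\le16me^{-\lambda^2/(4m)}\le16m^2/K .
\]
Define a real function $\nu'$ on $G$ by $\widehat{\nu'}=(1-\lambda/|\widehat\nu|)_+\widehat\nu$. It satisfies
\[
|\widehat\nu-\widehat{\nu'}|_\infty\le\lambda,\qquad|\widehat{\nu'}|\le|\bE\widehat\nu|+(|\widehat\nu-\bE\widehat\nu|-\lambda)_+ .
\]
Parseval's identity yields $\bE|\nu'|_2^2\le34m^2/K$. Fix an outcome with $|\nu'|_2\le6m/\sqrt K$.

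The function $\nu'$ need not be supported in $I$, and here we use that $D$ is interior. Take a smooth function $\chi_0$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one near $D$. Extend it $2$-periodically and put $\chi(y)=\chi_0(2^{-j}y)$ on $G$. Then $\chi$ is supported in $I$, and it equals one on $I_D$ for large $j$. The Fourier series of $\chi_0$ expresses $\chi$ as a combination of characters with coefficients of $\ell^1$ norm at most a constant $C_D$. So the Fourier transform of $\nu-\chi\nu'=\chi(\nu-\nu')$ is bounded by $C_D\lambda$.

Put $\lambda'=\min\{m,\lceil C_D\lambda\rceil\}$ and $v=v(\nu,\lambda')\in\cV_m$. If $\lambda'=m$, then $v=0$. Otherwise $|v|_2\le|\chi\nu'|_2$ by minimality. In both cases $|v|_2\le6m/\sqrt K$. By \eqref{duality} and \eqref{hyp},
\[
m\theta^*_{K,D}\le\langle\theta,\nu-v\rangle+\langle\theta,v\rangle\le a\lambda'+\frac{6m}{\sqrt K}\,\tau\sqrt{m\ell(m)},
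\]
which is \eqref{R3}.
\end{proof}

\begin{lemma}\label{lem:interp}
Fix $q>4$, assume \eqref{hyp}, and put $b=\tau\sqrt{\log(eM)}$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item We have $|\theta|_\infty\le\min\{a,b\}$ and $M^{-1}|\theta|_q^q\lesssim\tau^q$.
\item If $a\le\zeta\tau\sqrt M$ with $0<\zeta\le1$, then $M^{-1}|\theta|_q^q\lesssim\tau^q\zeta^2\log^{q/2}(e/\zeta)$.
\item We have $|\theta|_q^q\lesssim a^2b^{q-2}\log(eM)$. If $D\subset(0,1)^d$ and $j$ is large, then
\[
\sum_{y\in I_D}|\theta_y|^q\lesssim a^2b^{q-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{duality}, \eqref{R1} and $\int_0^1\log^{q/2}(e/t)\,dt<\infty$.

For (ii), put $t=K/M$. If $\zeta\sqrt{KM}\ge1$, use \eqref{R2} with $m=\lceil\zeta\sqrt{KM}\rceil\le M$. Otherwise use $\theta_K^*\le a\le\tau(\zeta^2/t)^{1/4}$. Together with \eqref{R1}, this gives
\[
\theta_K^*\lesssim\tau\min\{1,\zeta^2/t\}^{1/4}\sqrt{\log(e/(\zeta t))}.
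\]
The right side decreases in $t$, so $M^{-1}|\theta|_q^q$ is bounded by a multiple of the integral of its $q$-th power over $(0,1)$. Substituting $t=\zeta^2u$ and using $q>4$ proves (ii).

For (iii), fix $\beta>0$ with $4+4\beta<q$. For the first assertion put $x_K=\theta_K^*$ and $a'=a\sqrt{\log(eM)}$. For the second put $x_K=\theta^*_{K,D}$ and $a'=a$. By \eqref{R2} and \eqref{R3} respectively,
\[
x_K\lesssim a'm^{-1/2}(K/m)^\beta+b\sqrt{m/K},\qquad1\le m\le K.
\]
Let $t=(a'/(b\sqrt K))^{1/(1+\beta)}$. We claim that $x_K\lesssim b\sqrt t$. If $t\ge1$, this follows from $x_K\le b$. If $1/K\le t<1$, take $m=\lceil Kt\rceil$ above. If $t<1/K$, then $x_K\le a'=b\sqrt K\,t^{1+\beta}\le b\sqrt t$. Thus, with $K_0=(a'/b)^2$,
\[
\sum_Kx_K^q\lesssim b^q\int_0^\infty\min\{1,K_0/u\}^{q/(4+4\beta)}\,du\lesssim b^qK_0=(a')^2b^{q-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lp}]
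Write $M_j=2^{jd}$. Let $j_0$ be the least integer with $N:=M_{j_0}\ge n^{1/(2+2\alpha)}$, so that $\sqrt{N/n}\asymp\eps_n$.

\textbf{Step 1.} Wavelet coefficients. We use piecewise polynomial multiwavelets \cite{alpert}. Fix an integer $r>s$. Let $\Pi_j$ be the space of functions on $\Omega$ that are polynomials of coordinate degree less than $r$ on each dyadic cube of side $2^{-j}$. Fix real orthonormal bases $H_0$ of $\Pi_0$ and $H_1$ of $\Pi_1\ominus\Pi_0$, extended by zero outside $\Omega$. Call the pairs $(j_0,h)$ with $h\in H_0$ \emph{coarse}, and the pairs $(j,h)$ with $j\ge j_0$ and $h\in H_1$ \emph{details}. Since $\Delta$ is continuous, we have in $L^\infty(\Omega)$
\[
\Delta=\sum_{(j,h)}\Delta_{j,h},\qquad\Delta_{j,h}=\sum_{y\in I}\theta^{j,h}_y\,h(2^j\cdot-y),\qquad\theta^{j,h}_y=\int_\Omega\Delta(2^{-j}(y+u))h(u)\,du .
\]
Expand $\Delta=\sum_kc_ke_k$ as in \eqref{series}. Then
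\[
\theta^{j,h}_y=\sum_kc_k\,e_k(2^{-j}y)\int_\Omega e_k(2^{-j}u)h(u)\,du,
\]
and $y\mapsto e_k(2^{-j}y)$ is a character of $G$. For $h\in H_1$, the vanishing moments bound the integral by $C\min\{1,2^{-j}|k|\}^r$. As $r>s$, we have $\sum_j2^{js}\min\{1,2^{-j}|k|\}^r\lesssim|k|^s$. Hence there are numbers $w_j>0$ such that all details satisfy
\begin{equation}\label{aj}
\|\theta^{j,h}\|_A\le a_j:=w_jM_j^{-\alpha},\qquad\sum_jw_j\lesssim1 .
\end{equation}

\textbf{Step 2.} The tests. For each pair $(j,h)$, each $m\le M_j$, and each $v$ in the family $\cV_m$ of level $j$, put
\[
\psi=\sum_yv_y\,h(2^j\cdot-y),\qquad\kappa=C_1m\log(eM_j/m).
\]
The variables $Y_i\psi(X_i)$ have mean $\int f_0\psi$ and variance at most $(1+\sigma^2)\|\psi\|_{L^2}^2$. There is a statistic $Z$ such that, with probability at least $1-e^{-\kappa}$,
\begin{equation}\label{mom}
\Big|Z-\int f_0\psi\Big|\le C_2\sqrt{\kappa/n}\,\|\psi\|_{L^2},
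\end{equation}
where $C_2$ depends only on $\sigma$. Indeed, if $\lceil8\kappa\rceil\le n$, take the median of the means over $\lceil8\kappa\rceil$ disjoint blocks of size $\lfloor n/\lceil8\kappa\rceil\rfloor$. By Chebyshev's inequality, each block mean is within twice its standard deviation of $\int f_0\psi$ with probability at least $3/4$, and Hoeffding's inequality gives \eqref{mom}. If $\lceil8\kappa\rceil>n$, take $Z=0$.

By \eqref{Vcount} and $m\ell(m)\ge\log(eM_j)$, the sum of $e^{-\kappa}$ over all tests is $\cO(\sum_{j\ge j_0}M_j^{C-C_1})$. This is at most $1/n$ for a large fixed $C_1$.

A function $f$ passes a test if $|Z-\int f\psi|\le(C_2+1)\sqrt{\kappa/n}\,\|\psi\|_{L^2}$. This defines $\widetilde f$ and $\widehat f$ without reference to $p$ or $D$. Assume \eqref{mom} for all tests. Then $f^\circ$ passes them, so $\widetilde f$ does too, and $|\int\Delta\psi|\lesssim\sqrt{\kappa/n}\,\|\psi\|_{L^2}$. We have $\int\Delta\psi=M_j^{-1}\langle\theta^{j,h},v\rangle$ and $\|\psi\|_{L^2}=M_j^{-1/2}|v|_2$. Therefore every $\theta^{j,h}$ satisfies the second condition in \eqref{hyp} with
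\[
\tau_j=C_3\sqrt{M_j/n}.
\]
We may enlarge $C_3$ so that $w_j\le C_3$ for all $j$. Put $b_j=\tau_j\sqrt{\log(eM_j)}$.

The exceptional event adds $\cO(1/n)$ to the risk, and $n^{-1/2}\le\eps_n\le r_n(p)$. In view of \eqref{transfer}, it remains to bound $\|\Delta\|_{L^p(D)}$ on the event \eqref{mom}. For finite $p$, the coarse pairs contribute $\cO(\tau_{j_0})=\cO(\eps_n)$ by Lemma \ref{lem:interp}(i).

\textbf{Step 3.} The range $p<p_*$. We may assume $p>4$. Let $u=M_j/N\ge1$. Then $\tau_j\asymp\eps_n\sqrt u$. Since $N^{1+\alpha}\ge\sqrt n$, we also have $a_j\le u^{-1-\alpha}\tau_j\sqrt{M_j}$. Lemma \ref{lem:interp}(ii) with $q=p$ and $\zeta=u^{-1-\alpha}$ gives, for each detail,
\[
\|\Delta_{j,h}\|_{L^p(\Omega)}\lesssim\eps_n\,u^{\frac12-\frac{p_*}{2p}}\sqrt{\log(eu)}.
\]
The exponent is negative and $u$ runs through the powers of $2^d$. So the sum is $\cO(\eps_n)$.

\textbf{Step 4.} The range $p\ge p_*$. Put
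\[
M_*=(n/\log n)^{1/(1+2\alpha)},\qquad u_j=M_j/M_*,\qquad B_j=M_*^{-\alpha}\sqrt{u_j}.
\]
Then $r_n(p)=M_*^{-\alpha-1/p}$ and $a_j=w_jM_*^{-\alpha}u_j^{-\alpha}$. Moreover $b_j\lesssim B_j$ if $u_j\le1$, and $b_j\lesssim B_j\sqrt{\log(eu_j)}$ if $u_j>1$. For large $n$ we have $u_{j_0}\le1$. Lemma \ref{lem:interp}(i) now settles $p=\infty$:
\[
\|\Delta\|_\infty\lesssim\sum_{u_j\le1}B_j+\sum_{u_j>1}a_j\lesssim M_*^{-\alpha}.
\]

Let $p_*\le p<\infty$, and take $q=4+2\alpha<p$. Put $\Gamma=1$ if $D\subset(0,1)^d$, and $\Gamma=\log n$ otherwise. Fix $h\in H_1$. For $u_j>1$, Lemma \ref{lem:interp}(i) and (iii) give
\[
\|\Delta_{j,h}\|_{L^p(D)}^p\lesssim\Gamma\log(eu_j)\,M_j^{-1}a_j^{p-q+2}b_j^{q-2}\lesssim\Gamma\,r_n(p)^p\,u_j^{-\alpha(p-q+1)}\log^{q/2}(eu_j).
\]
By the triangle inequality, these levels contribute $\cO(\Gamma^{1/p}r_n(p))$.

For the levels with $u_j\le1$, the triangle inequality would lose a logarithm at $p=p_*$. We use instead that numbers $0\le x_j\lesssim B_j$ satisfy
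\begin{equation}\label{geom}
\Big(\sum_jx_j\Big)^p\lesssim\sum_jB_j^{p-q}x_j^q .
\end{equation}
To see this, write the right side as $z^p$. Then $x_j\lesssim\min\{B_j,\ z(z/B_j)^{(p-q)/q}\}$. Since $(B_j)$ is geometric, summing the first bound over $B_j\le z$ and the second over $B_j>z$ gives $\cO(z)$.

Apply \eqref{geom} pointwise to $x_j=|\Delta_{j,h}(x)|$, integrate over $D$, and use Lemma \ref{lem:interp}(iii):
\[
\Big\|\sum_{u_j\le1}\Delta_{j,h}\Big\|_{L^p(D)}^p\lesssim\Gamma\sum_{u_j\le1}M_j^{-1}a_j^2B_j^{p-2}=\Gamma\,r_n(p)^p\sum_{u_j\le1}w_j^2\,u_j^{(p-p_*)/2}.
\]
The last sum is bounded by \eqref{aj}, also when $p=p_*$. Hence $\|\Delta\|_{L^p(D)}\lesssim\Gamma^{1/p}r_n(p)$, as required.
\end{proof}

\subsection{Optimality}

The lower bounds use the standard dense and sparse families of bumps. Such families were used for noiseless recovery of Barron functions in \cite{voigt}. We need Fano's method in the form of \cite[Theorem 2.5]{tsybakov}, which for our model with uniform design reads as follows. Suppose that $g_0=0,g_1,\dots,g_T\in\bB$, with $T\ge2$, are $\delta$-separated in $L^p(D)$, and that
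\begin{equation}\label{fano}
\frac n{2\sigma^2}\|g_i\|_{L^2(\Omega)}^2\le\frac1{10}\log T\qquad\text{for all }i.
\end{equation}
Then the minimax squared $L^p(D)$ risk is at least a constant times $\delta^2$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Divide $D$ into $M=R^d$ congruent cubes. Let $\varphi_1,\dots,\varphi_M$ be rescaled translates of a fixed nonzero real $\varphi\in C_c^\infty((0,1)^d)$, one in each cube. For $v\in\bR^M$ put $g_v=\sum_iv_i\varphi_i$. Fix an integer $k>s+d/2$. The Cauchy--Schwarz inequality, Plancherel's theorem and the disjointness of the supports give
\begin{align*}
\|g_v\|_{\cB^s(\Omega)}&\le R^s\Big(\int(1+|\xi|/R)^{2s-2k}d\xi\Big)^{1/2}\Big(\int(1+|\xi|/R)^{2k}|\cF g_v|^2d\xi\Big)^{1/2}\\
&\lesssim R^s\cdot R^{d/2}\cdot R^{-d/2}|v|_2=M^\alpha|v|_2 .
\end{align*}
Also $\|g_v\|_{L^p(D)}\asymp M^{-1/p}|v|_p$. Let $c>0$ be a small constant.

For $p<p_*$, take $M\asymp n^{1/(2+2\alpha)}$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov} provides $\omega_0=0,\omega_1,\dots,\omega_T\in\{0,1\}^M$ with $T\ge2^{M/8}$ and mutual Hamming distances at least $M/8$. The vectors $v=cM^{-1/2-\alpha}\omega_i$ give functions in $\bB$ separated by a multiple of $M^{-1/2-\alpha}\asymp\eps_n$. Condition \eqref{fano} holds for small $c$, because $nM^{-1-2\alpha}\asymp M$.

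For $p\ge p_*$, take $M\asymp(n/\log n)^{1/(1+2\alpha)}$ and $g_i=cM^{-\alpha}\varphi_i$ for $1\le i\le M$. These functions lie in $\bB$. Together with $0$, they are separated by a multiple of $M^{-\alpha-1/p}\asymp r_n(p)$. Condition \eqref{fano} holds for small $c$, because $nM^{-1-2\alpha}\asymp\log M$.

(ii) Fix $g\in\bB$ and $x_0,x_1\in\Omega$ with $g(x_0)=0\ne g(x_1)$. Let $\mu$ put mass $1/n$ at $x_1$ and the rest at $x_0$. With probability $(1-1/n)^n\ge1/4$, no sample falls at $x_1$. On this event the data have the same law under $f_0=0$ and $f_0=g$. These two functions are at distance $|g(x_1)|\,n^{-1/p}$ in $L^p(\mu)$, which proves the claim.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{alpert} B. K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 1993.
\bibitem{barron93} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
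\bibitem{barron94} A. R. Barron. Approximation and estimation bounds for artificial neural networks. \emph{Machine Learning} 14, 1994.
\bibitem{birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.
\bibitem{carl} B. Carl. Entropy numbers of diagonal operators with an application to eigenvalue problems. \emph{J. Approx. Theory} 32, 1981.
\bibitem{chang} M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113, 2002.
\bibitem{devore} R. A. DeVore and V. N. Temlyakov. Nonlinear approximation by trigonometric sums. \emph{J. Fourier Anal. Appl.} 2, 1995.
\bibitem{djkp} D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24, 1996.
\bibitem{gluskin} E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.} 64, 1989.
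\bibitem{liao} Y. Liao and P. Ming. Spectral Barron space for deep neural network approximation. arXiv:2309.00788.
\bibitem{lsv} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 1986.
\bibitem{lm} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{lupanov} O. B. Lupanov. On rectifier and contact-rectifier circuits. \emph{Dokl. Akad. Nauk SSSR} 111, 1956.
\bibitem{msx} L. Ma, J. W. Siegel and J. Xu. Uniform approximation rates and metric entropy of shallow neural networks. \emph{Res. Math. Sci.} 9, 2022.
\bibitem{mayang} S. Ma and Y. Yang. Minimax rates for learning spectral Barron functions by deep ReLU neural networks. arXiv:2609.39020, 2026.
\bibitem{nemirovski} A. Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer, 2000.
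\bibitem{ou} W. Ou and H. B\"olcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.
\bibitem{pv18} P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Networks} 108, 2018.
\bibitem{pv21} P. Petersen and F. Voigtlaender. Optimal learning of high-dimensional classification problems using deep neural networks. arXiv:2112.12555.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{sh} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
\bibitem{siegel} J. W. Siegel and J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. \emph{Appl. Comput. Harmon. Anal.} 58, 2022.
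\bibitem{spencer} J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.} 289, 1985.
\bibitem{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{voigt} F. Voigtlaender. $L^p$ sampling numbers for the Fourier-analytic Barron space. arXiv:2208.07605.
\bibitem{yangbarron} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
\bibitem{yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\bibitem{yatracos} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\end{thebibliography}
\end{document}
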